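# The Edge of Chaos Is the Threshold for the Global Lipschitz Constant of Deep Random Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts that each layer of a wide random network multiplies a small perturbation of a fixed input by $\sqrt\chi$, for an explicit number $\chi$. The Lipschitz constant is a supremum over all inputs, and the existing bounds for smooth networks whose width is comparable to the input dimension lose a factor exponential in the depth. We show that the prediction holds in the worst case, up to and including the edge of chaos $\chi=1$. Consider a bounded smooth sigmoidal activation such as tanh, independent Gaussian weights and biases, depth $L$, width $m\ge L$ and any input dimension $d\le m$. With high probability, the global Lipschitz constant of the map from the input to the last hidden layer is $\chi^{L/2}e^{\pm O(L^{3/4})}$ if $\chi\le1$, and it grows exponentially if $\chi>1$. For $\chi\le 1$, the upper bound on the exponential rate is stable under arbitrary weight changes of small constant spectral norm, a far larger range than lazy training allows. The proof counts trajectories through the network by means of a sharp inequality for the Gaussian length of plane curves.

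## 1. Introduction

There are two standard ways to measure the sensitivity of a deep network to its input. The first follows a fixed input through a random network. It yields a number $\chi$ that separates an *ordered phase* $\chi<1$, in which perturbations die out, from a *chaotic phase* $\chi>1$, in which they grow (Poole et al., 2016; Schoenholz et al., 2017). The second is the *Lipschitz constant*, which enters robustness certificates and margin bounds (Szegedy et al., 2014; Bartlett et al., 2017). Here the input may be chosen after the weights have been seen.

Evangelidis & Krahmer (2026) proved that the local Lipschitz constant of a smooth random network is bounded independently of the width, at initialization and during lazy training. Their width need only be proportional to the input dimension. Their bound, however, grows like $4^L$ at an initialization for which mean-field theory predicts no growth, and they leave the improvement of this dependence open.

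The difficulty is real. With as many input coordinates as there are neurons in a layer, an adversary can push the preactivations far from their typical distribution. For instance, it can keep them near zero, where tanh is steepest. If this could be sustained from layer to layer, part of the ordered phase would have exponentially large Lipschitz constants. We prove that this does not happen for sigmoidal networks.

### 1.1. Contribution

All results concern independent Gaussian initialization and input dimension $d\le m$.

1. For bounded smooth sigmoidal activations, we determine the exponential rate in the depth of the global Lipschitz constant of the feature map, as depth and width grow, for all weight and bias variances with $\chi\le1$. The rate is $\frac12\log\chi$. For $\chi>1$ it is at least $\frac12\log\chi>0$, so the edge of chaos is the exact worst-case threshold (Theorem 4.1).

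2. For the same activations and $\chi\le1$, the upper bound on the rate increases by at most $\varepsilon$ when every layer is changed arbitrarily by at most $\delta(\varepsilon)$ in spectral norm. This radius depends on neither width nor depth (Theorem 4.2).

3. In the setting of Evangelidis & Krahmer (2026), with inputs of norm at most $\sqrt m$, we obtain width-independent bounds on the network output that are subexponential in the depth. They hold for all of their activations at initialization, and for the bounded ones during lazy training with $m/R^2\to\infty$ (Theorem 4.4).

**Comparison to existing bounds:** Table 1 lists the depth dependence of the closest upper bounds. The two earlier bounds that avoid exponential growth are more precise than ours where they apply, but each concerns one activation at a standard scaling and at large width. Theorem 4.1 covers the whole ordered phase and the critical line, including $d=m$. This region contains arbitrarily large weight variances.

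*Table 1. Depth factors in Lipschitz bounds at initialization. The weight and bias scales are $\sigma_w$ and $\sigma_b$, and $\Lambda$ bounds the input norm.*

| Result | Setting | Width | Depth factor |
|---|---|---|---|
| Geuchen et al. (2025) | ReLU | $m\gtrsim d$ | $2^{O(L)}$ |
| Dirksen et al. (2026) | ReLU, no biases | $m\gtrsim dL^6\log(eL)$ | $\sqrt{\log(eL)}$ |
| Dick et al. (2026) | tanh, Xavier scaling | sufficiently large | $1$ |
| Evangelidis & Krahmer (2026) | smooth, $\sigma_w=1$, $\sigma_b=0$ | $m\gtrsim\max\{d,L^2\log m\}$ | $4^L$ |
| **Theorem 4.4** | smooth, $\sigma_w=1$, $\sigma_b=0$ | $m\ge\max\{d,L,\Lambda^2\}$ | $e^{O(L^{3/4})}$ |
| **Theorem 4.1** | sigmoidal, any $\chi\le1$ | $m\ge\max\{d,L\}$ | $\chi^{L/2}e^{\pm O(L^{3/4})}$ |

### 1.2. Organization

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the results, Section 5 explains the proof, and Section 6 discusses limitations. Complete proofs are in Appendices A–D.

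## 2. Related Work

**Lipschitz constants of random networks:** Bounds for ReLU networks were obtained by Buchanan et al. (2021) and Geuchen et al. (2025). Dirksen et al. (2026) found the sharp order $\sqrt{d\log(eL)}$ for wide networks without biases. Dick et al. (2026) proved depth-independent derivative bounds for wide tanh networks on a cube, and Berlyand et al. (2026) studied contraction thresholds of random autoencoders. Our starting point is Evangelidis & Krahmer (2026), from whom we take the spectral-norm model of training. To pass from hidden layers to the output, we use their combination of Dudley's inequality and Jacobian perturbation, which builds on Geuchen et al. (2025).

**Signal propagation:** The transition to chaos in random networks goes back to Sompolinsky et al. (1988). Its feedforward version is due to Poole et al. (2016) and Schoenholz et al. (2017). Pennington et al. (2017) computed Jacobian spectra, and Caesar (2026) studied finite-width corrections. These analyses concern inputs chosen independently of the weights.

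**Entropy and volume growth:** Covering the image of a small ball in terms of the singular values of the derivative is a classical idea (Ruelle, 1978; Douady & Oesterlé, 1980). So is the link between entropy and volume growth (Newhouse, 1988). Volumes under Gaussian matrix products were analyzed by Newman (1986). Expected determinants have also been used to count equilibria of random dynamical systems (Wainrib & Touboul, 2013; Fyodorov & Khoruzhenko, 2016). We add a covering argument whose scales do not depend on the dimension, and a volume estimate that holds all the way to $\chi=1$.

## 3. Preliminaries and Overview

### 3.1. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|v|:=\|v\|/\sqrt m$ for the root-mean-square norm of $v\in\mathbb R^m$. The variable $Z$ is standard Gaussian. The Euclidean Lipschitz constant of $F$ on $\mathcal X$ is $\mathrm{Lip}(F,\mathcal X)$, and $\mathcal X_\Lambda$ is the closed ball of radius $\Lambda$ about the origin of $\mathbb R^d$.

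Constants $C,c>0$ may change from line to line. They depend only on the activation and on $\sigma_w,\sigma_b$.

### 3.2. Network Architecture and Assumptions

Throughout, $1\le d\le m$. For $x\in\mathbb R^d$, set $h_0=x$ and
$$
z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\phi(z_\ell)\in\mathbb R^m,\qquad \ell=1,\dots,L .
$$
The *feature map* is $F_\theta(x):=h_L$. The *output* is $f_\theta(x):=\sqrt m\,W_{L+1}h_L\in\mathbb R^{d_{\rm out}}$.

**Assumption 3.1.** (Initialization) All parameters are independent. Weights have law $\mathcal N(0,\sigma_w^2/m)$ and biases have law $\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$.

**Assumption 3.2.** (Smoothness) The activation satisfies $\phi(0)=0$ and $|\phi'|\le1$, and $\phi'$ is $\beta$-Lipschitz.

Both assumptions are always in force. The choice $\sigma_w=1$, $\sigma_b=0$ gives the model of Evangelidis & Krahmer (2026).

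**Definition 3.3.** The activation is *sigmoidal* if it is bounded, $\phi'(0)=1$, and $\phi'$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

These conditions force $\phi'\ge0$. Examples are tanh, arctan, softsign and the rescaled error function. Whenever $\sigma_b>0$, we require $\phi$ to be sigmoidal.

### 3.3. The Naive Bound and the Mean-Field Prediction

With $D(z):=\mathrm{diag}(\phi'(z))$, the Jacobian of $F_\theta$ is
$$
J(x)=D(z_L)W_L\cdots D(z_1)W_1 .
$$
On a ball or on $\mathbb R^d$, the Lipschitz constant equals the supremum of $\|J(x)\|$. Multiplying spectral norms gives a bound of about $(2\sigma_w)^L$.

Mean-field theory instead considers
$$
V(q):=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad \chi(q):=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2 .
$$

**Definition 3.4.** If $\sigma_b>0$, let $q_*$ be the unique fixed point of $V$ (Lemma D.2), and put $\chi:=\chi(q_*)$. If $\sigma_b=0$, put $\chi:=\sigma_w^2$.

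For sigmoidal $\phi$, the second case is the value of $\chi(\cdot)$ at the fixed point $0$, and $\chi=1$ is the classical edge of chaos in both cases. For every $\sigma_w$, one has $\chi<1$ once $\sigma_b$ is large enough.

### 3.4. Training as a Spectral Perturbation

**Definition 3.5.** For $\delta\in[0,\frac12]$, let $\mathcal B(\theta,\delta)$ consist of all parameters $\tilde\theta$ with $\|\widetilde W_\ell-W_\ell\|\le\delta$ and $|\tilde b_\ell-b_\ell|\le\delta$ in every layer.

Lazy training corresponds to $\delta=R/\sqrt m$, whereas constant $\delta$ is the scale of feature learning (Yang et al., 2023). Our error term is
$$
E_\delta:=L^{3/4}+\frac{L}{m^{1/4}}+\frac{L}{\sqrt{\log(1/\delta)}},
$$
where the last summand is zero for $\delta=0$. If $m\ge L$, then $E_0\le2L^{3/4}$.

## 4. Main Results

### 4.1. The Lipschitz Constant at Initialization

**Theorem 4.1.** *Let $\phi$ be sigmoidal. With probability at least $1-CLe^{-c\sqrt m}$, the following hold.*

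*(a) If $\chi\le1$, then*
$$
\chi^{L/2}e^{-CE_0}\le\mathrm{Lip}(F_\theta,\mathbb R^d)\le\chi^{L/2}e^{CE_0}.
$$

*(b) For every value of $\chi$,*
$$
\chi^{L/2}e^{-CE_0}\le\mathrm{Lip}(F_\theta,\mathcal X_{\sqrt m})\le\chi^{L/2}e^{CE_0+CL\sqrt{d/m}} .
$$

Let $L,m\to\infty$ with $\log L=o(\sqrt m)$, and let $d\le m$ vary arbitrarily. For $\chi\le1$, part (a) gives
$$
\frac1L\log\mathrm{Lip}(F_\theta,\mathbb R^d)\longrightarrow\frac12\log\chi\qquad\text{in probability.}
$$
For $\chi>1$, part (b) gives exponential growth. The upper bound in (b) comes from a net of the input set. The main content of (a) is that its exponential loss $e^{CL\sqrt{d/m}}$ disappears when $\chi\le1$.

### 4.2. The Lipschitz Constant During Training

**Theorem 4.2.** *Let $\phi$ be sigmoidal, $\chi\le1$ and $\delta\in[0,\frac12]$. With probability at least $1-(L+1)e^{-m/2}$, every $\tilde\theta\in\mathcal B(\theta,\delta)$ satisfies*
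$$
\mathrm{Lip}(F_{\tilde\theta},\mathbb R^d)\le\chi^{L/2}e^{CE_\delta},\qquad 
\sup_{x,x'\in\mathbb R^d}|F_{\tilde\theta}(x)-F_{\tilde\theta}(x')|\le\chi^{L/2}e^{CE_\delta}.
$$

*Remark 4.3.* For each $\varepsilon>0$, both bounds are at most $C_\varepsilon(e^\varepsilon\sqrt\chi)^L$ once $\delta\le\delta(\varepsilon)$ and $m\ge m(\varepsilon)$. In the ordered phase, the entire input space is therefore mapped to a set of exponentially small diameter until some layer has moved by a constant amount. This holds for every dataset and every training algorithm. It is a worst-case form of the obstruction to training described by Schoenholz et al. (2017).

### 4.3. Width-Independent Bounds for the Output

**Theorem 4.4.** *Let $\chi\le1$, $\Lambda\le\sqrt m$ and $u\ge0$, and put $S:=\sqrt{d\log(2+\Lambda)}+\sqrt{d_{\rm out}}+u$. If $\sigma_b=0$, the activation need not be sigmoidal. Each of the following holds with probability at least $1-e^{-u^2/2}-(L+2)e^{-m/2}$.*

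*(a) At initialization, $\mathrm{Lip}(f_\theta,\mathcal X_\Lambda)\le\chi^{L/2}e^{CE_0}S$.*

*(b) Suppose that $\sigma_b=0$, $\phi$ is bounded, $d_{\rm out}\le m$ and $\delta=R/\sqrt m\le\frac12$. Then every bias-free $\tilde\theta\in\mathcal B(\theta,\delta)$ satisfies*
$$
\mathrm{Lip}(f_{\tilde\theta},\mathcal X_\Lambda)\le\chi^{L/2}e^{CE_\delta}\big(S+(1+\Lambda)R\big).
$$

Neither bound increases with the width.

## 5. Key Ideas and Proof Ingredients

### 5.1. Counting Trajectories

A net of inputs fine enough to follow $L$ layers has $e^{CdL}$ points. A fixed input exceeds the mean-field prediction by a factor $e^{\varepsilon L}$ with probability roughly $e^{-c\varepsilon^2mL}$. When $d=m$, a union bound therefore leaves an exponential gap.

We count approximate trajectories instead. Split the layers into blocks of length $B$. If a block has Jacobian $M$, the image of a small ball is covered by about $C^m\det(I+M^\top M)^{1/2}$ balls of the same radius. Suppose that this quantity has expectation $e^{O(m)}$, uniformly in $B$. Then the choice $B\approx\sqrt L$ leaves only $e^{O(m\sqrt L)}$ trajectories, and the union bound gives $\varepsilon\approx L^{-1/4}$.

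Closeness in root-mean-square norm does not make two Jacobians close, because a few coordinates may differ greatly. We record these coordinates in sparse correction vectors, at a further cost of only $e^m$ per block.

### 5.2. Volumes Do Not Grow When $\chi\le1$

The volume estimate must account for trajectories of unusually small variance $q<q_*$, where $\chi(q)$ can exceed one. The gain in volume has to be weighed against the small probability of staying there. This comparison reduces to the inequality
$$
\mathbb E\Big[\sqrt{1+\psi'(Z)^2}\,e^{-\psi(Z)^2/2}\Big]\le1+\tfrac12\,\mathbb E\big[\psi'(Z)^2-\psi(Z)^2\big]\tag{1}
$$
for nondecreasing $\psi$ with $\psi(0)=0$. The left side is the Gaussian length of the graph of $\psi$, and equality holds for lines.

For rescalings of $\phi$, the right side is governed by $q\chi(q)-V(q)$. This function is nondecreasing, and its value at $q_*$ is $(\chi-1)q_*$. This is why the argument reaches exactly the mean-field threshold.

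## 6. Concluding Remarks

For deep random sigmoidal networks, the typical and worst-case sensitivities have the same exponential rate throughout the ordered phase and on the critical line. This remains true when the input dimension equals the width.

Several questions are left open. We do not expect the error $L^{3/4}$ or the logarithmic dependence on $\delta$ to be optimal. For $\chi>1$ and $d$ proportional to $m$, we prove exponential growth but do not identify its rate. Theorem 4.2 applies to all weights in a spectral ball, but it does not say how long a given algorithm stays there. Finally, independence between layers is essential to the proof, so networks with shared weights are not covered.

## A. Probabilistic Background

We use the following standard facts (Vershynin, 2018).

**(F1)** Let $G$ be a standard Gaussian matrix with $n$ rows. Let $\mathcal T$ be a set of vectors of norm at most $\rho$, with Gaussian width $w(\mathcal T)$. With probability at least $1-e^{-u^2/2}$,
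$$
\sup_{t\in\mathcal T}\|Gt\|\le w(\mathcal T)+\rho(\sqrt n+u).
$$
In particular, the event $\mathcal W$ that $\|W_\ell\|\le3\sigma_w$ for all $\ell\le L$ has probability at least $1-Le^{-m/2}$.

**(F2)** Let $A$ be an average of $m$ independent variables with subexponential norms at most $C$. Then $\mathbb Ee^{\lambda(A-\mathbb EA)}\le e^{C\lambda^2/m}$ for $|\lambda|\le cm$. If the variables are bounded by $C$, this holds for all $\lambda$. Moreover, $\mathbb P(|A-\mathbb EA|>\varepsilon)\le2e^{-c\varepsilon^2m}$ for $\varepsilon\le1$.

**(F3)** For $\varepsilon\le1$, any subset of the unit ball of $\mathbb R^n$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$. Dudley's inequality states that $w(\mathcal T)\le C\int_0^\infty\sqrt{\log N(\mathcal T,\varepsilon)}\,d\varepsilon$, where $N$ is the covering number.

## B. Establishing the Lipschitz Bounds

### B.1. From One Block to All Trajectories

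Let $\mathcal Q$ be the closure of $\phi(\mathbb R)^m$, which is convex. A *block* consists of $B\le\sqrt m$ consecutive square layers, renumbered $1,\dots,B$. Fix $g_0\in\mathcal Q$ and deterministic shifts $s_1,\dots,s_B$ with $|s_\ell|\le1/B$. Define the *reference trajectory* and its Jacobian by
$$
y_\ell=W_\ell g_{\ell-1}+b_\ell+s_\ell,\qquad g_\ell=\phi(y_\ell),\qquad M=D(y_B)W_B\cdots D(y_1)W_1,\tag{2}
$$
and put
$$
\omega(M):=1+\chi^{-B/2}\|M\|,\qquad \nu(M):=\det(I+M^\top M)^{1/2}.
$$
Let $\mathcal W_B$ be the event that all weight matrices of the block have norm at most $3\sigma_w$. The next lemma is proved in Appendix C.

**Lemma B.1.** *There is $c>0$ such that, with $p=cm/\sqrt B$, the following hold uniformly in $g_0$ and the shifts.*

*(a) $\mathbb E\,\omega(M)^p\le e^{Cm}$.*

*(b) If $\chi\le1$, then $\mathbb E\big[\mathbf 1_{\mathcal W_B}\,\nu(M)\,\omega(M)^p\big]\le e^{Cm}$.*

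Set $A_0:=1+3\sigma_w+\|\phi\|_\infty$ if $\phi$ is bounded, and $A_0:=1+3\sigma_w$ otherwise. A *$\delta$-trajectory* consists of $h_1\in\mathcal Q$ with $|h_1|\le A_0$, and vectors $z_\ell$ and $h_\ell=\phi(z_\ell)$, such that
$$
|z_\ell-W_\ell h_{\ell-1}-b_\ell|\le A_0\delta,\qquad \ell=2,\dots,L .
$$

**Proposition B.2.** *Let $\chi\le1$ and $\delta\in[0,\frac12]$. With probability at least $1-(L+1)e^{-m/2}$, the event $\mathcal W$ holds and*
$$
\big\|D(z_j)\widetilde W_j\cdots D(z_{i+1})\widetilde W_{i+1}\big\|\le\chi^{(j-i)/2}e^{CE_\delta}\tag{3}
$$
*for all $\delta$-trajectories, all $1\le i<j\le L$, and all matrices with $\|\widetilde W_\ell-W_\ell\|\le\delta$.*

*Proof.* We work on $\mathcal W$. Let $K:=\max\{4,\,3\sigma_w+1,\,\beta,\,\chi^{-1/2}\}$. If $\delta$ exceeds a small constant, then $E_\delta\ge cL$, and (3) follows by multiplying norms. Otherwise
$$
B:=\Big\lfloor\min\Big\{\sqrt L,\ \sqrt m,\ \frac{\log(1/(A_0\delta))}{9\log K}\Big\}\Big\rfloor
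$$
satisfies $B\ge1$ and $L/\sqrt B+B^{3/2}\le CE_\delta$. Put
$$
\Gamma=K^B,\qquad\varepsilon=\Gamma^{-7},\qquad r=2\Gamma\varepsilon,\qquad\eta=\Gamma r,\qquad\tau=\Gamma^{-9}.
$$
Then $\Gamma\ge4B$ and $A_0\delta\le\tau$.

**Step 1: Following a trajectory through one block.** Use the numbering within the block. Suppose that the trajectory enters at $h_0$, and that $g_0\in\mathcal Q$ satisfies $|h_0-g_0|\le\varepsilon$. Construct (2) recursively, obtaining $s_\ell$ by rounding each coordinate of
$$
a_\ell:=z_\ell-W_\ell g_{\ell-1}-b_\ell
$$
toward zero to the grid $\eta\mathbb Z$. Let $u_\ell:=h_\ell-g_\ell$. Then
$$
|s_\ell|\le|a_\ell|,\qquad |u_\ell|\le|z_\ell-y_\ell|\le|a_\ell|\le K|u_{\ell-1}|+A_0\delta.\tag{4}
$$
Hence all these norms are at most $r$. By construction, $\|z_\ell-y_\ell\|_\infty\le\eta$.

Each shift has the form $\eta n$, where $n\in\mathbb Z^m$ and $\sum_j|n_j|\le\sum_jn_j^2\le m/\Gamma^2$. The number of such vectors is at most
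$$
\Gamma^{m/\Gamma^2}\Big(\sum_{k\in\mathbb Z}\Gamma^{-|k|}\Big)^m\le e^{4m/\Gamma}.
$$
Thus $(s_1,\dots,s_B)$ lies in a deterministic set $\mathcal S$ of size at most $e^m$. All members of $\mathcal S$ satisfy $|s_\ell|\le r\le1/B$.

**Step 2: Comparing Jacobians.** Let $M'=D(z_B)\widetilde W_B\cdots D(z_1)\widetilde W_1$. Corresponding layer factors of $M'$ and $M$ have norm at most $K$ and differ by at most $K\beta\eta+\tau$. Telescoping gives
$$
\|M'-M\|\le\Gamma^2(\beta\eta+\tau)\le2\Gamma^{-2}+\Gamma^{-7}\le\Gamma^{-1}\le\chi^{B/2}.
$$
Therefore
$$
\|M'\|\le\chi^{B/2}\,\omega(M).\tag{5}
$$

**Step 3: Covering the exit points.** Taylor's formula gives
$$
u_\ell=D(y_\ell)(W_\ell u_{\ell-1}-s_\ell)+e_\ell,\qquad|e_\ell|\le\beta\eta r+\tau .
$$
Iterating, we obtain $h_B=\bar g+Mu_0+e$. Here $\bar g$ depends only on $g_0$, the shifts and the parameters of the block, and
$$
|e|\le\Gamma(\beta\eta r+\tau)\le4\Gamma^5\varepsilon^2+\Gamma\tau\le\varepsilon/2 .
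$$

Let $U$ be the unit ball of $|\cdot|$. Since
$$
\varepsilon MU+\tfrac\varepsilon4U\subset\tfrac{5\varepsilon}4(I+MM^\top)^{1/2}U,
$$
a volume comparison shows that $\varepsilon MU$ has an $\varepsilon/2$-net of size at most $5^m\nu(M)$. Translate this net by $\bar g$ and project it onto $\mathcal Q$. Call the resulting points the *children* of $g_0$ for the given shifts. One of them lies within $\varepsilon$ of $h_B$. The net can be chosen measurably, by greedy selection from the image of a fixed countable dense subset of $U$.

**Step 4: Summing over a tree.** Split layers $2,\dots,L$ into $N=\lfloor(L-1)/B\rfloor$ blocks and a remainder. As roots, take a fixed $\varepsilon$-net of $\{h\in\mathcal Q:|h|\le A_0\}$, of size at most $e^{CBm}$. In each block, give every current node its children for every member of $\mathcal S$.

Assign to a path with block matrices $M_1,\dots,M_N$ the weight $\prod_i\omega(M_i)^p$, and let $\Sigma$ be the total weight of all paths. The nodes entering a block depend only on earlier blocks. Conditioning successively and applying Lemma B.1(b), we get
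$$
\mathbb E[\mathbf 1_{\mathcal W}\Sigma]\le e^{CBm}\big(e^m5^me^{Cm}\big)^N .
$$
By Markov's inequality, $\mathbf 1_{\mathcal W}\Sigma\le e^{Cm(B+N)}$ with probability at least $1-e^{-m}$. When this and $\mathcal W$ both hold, every path satisfies
$$
\prod_{i=1}^N\omega(M_i)\le e^{C\sqrt B(B+N)}\le e^{CE_\delta}.
$$
Each factor is at least one, so the same bound holds for every subproduct.

By Steps 1 and 3, every $\delta$-trajectory is followed by some path. Inequality (5) then bounds all complete blocks in (3). At most $2B$ layers remain, and they cost an additional factor of at most $(K/\sqrt\chi)^{2B}\le e^{CE_\delta}$. $\square$

### B.2. Proof of Theorem 4.2

Let $\tilde\theta\in\mathcal B(\theta,\delta)$. Start at any $h_1\in\mathcal Q$ and apply layers $2,\dots,L$ of $\tilde\theta$. Relative to $\theta$, the error in each layer is at most $\delta(\|\phi\|_\infty+1)$, so the result is a $\delta$-trajectory.

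By Proposition B.2, the map $h_1\mapsto h_L$ is $\chi^{(L-1)/2}e^{CE_\delta}$-Lipschitz on the convex set $\mathcal Q$. The first layer maps $\mathbb R^d$ into $\mathcal Q$ with Lipschitz constant at most $3\sigma_w+1$. The diameter of $\mathcal Q$ in $|\cdot|$ is at most $2\|\phi\|_\infty$. Since $E_\delta\ge1$, these constants can be absorbed, and both claims follow. $\square$

### B.3. Proof of Theorem 4.1

**Step 1: Upper bounds.** The upper bound in (a) is Theorem 4.2 with $\delta=0$.

For (b), repeat the proof of Proposition B.2 with $\delta=0$ and $B=\lfloor\min\{\sqrt L,\sqrt m,m/d\}\rfloor$. As roots, use the first-layer images of a $K^{-L}\varepsilon\sqrt m$-net of $\mathcal X_{\sqrt m}$. There are at most $e^{CdL}$ of them.

By (4), the tracking error now stays below $\varepsilon$ through all layers. We may therefore use $g_B$ as the only child for each sequence of shifts. Steps 1 and 2 of that proof do not require $\chi\le1$, and Lemma B.1(a) gives $\mathbb E\Sigma\le e^{CdL+CmN}$. With probability at least $1-e^{-m}$, every path thus satisfies
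$$
\log\prod_i\omega(M_i)\le C\sqrt B\,(dL/m+N+1)\le CL\sqrt{d/m}+CE_0 .
$$
The bound follows as before.

**Step 2: Lower bounds.** It suffices to bound $\|J(0)w_0\|$ from below for a fixed unit vector $w_0$. Put $\varepsilon=m^{-1/4}$. We may assume that $m$ exceeds a large constant, since otherwise the probability bound is vacuous. Define
$$
w_\ell=D(z_\ell)W_\ell w_{\ell-1},\qquad A_\ell=\|w_\ell\|^2/\|w_{\ell-1}\|^2 .
$$

If $\sigma_b=0$, all $z_\ell$ vanish, and $A_\ell/\chi$ is an average of $m$ squared standard Gaussians. By (F2), all these averages exceed $1-\varepsilon$ with the required probability. This proves the claim in this case.

Now let $\sigma_b>0$. Given the earlier layers, the coordinate pairs of $(z_\ell,W_\ell w_{\ell-1})$ are independent copies of a centered Gaussian pair. Let $q_\ell$ be the variance of its first entry and $\varrho_\ell$ its correlation. Let $\xi_j$ be the standardized second entries. Then $q_1=\sigma_b^2$, $\varrho_1=0$, and
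$$
q_{\ell+1}=\sigma_b^2+\frac{\sigma_w^2}m\sum_j\phi(z_{\ell j})^2,\qquad 
A_\ell=\frac{\sigma_w^2}m\sum_j\phi'(z_{\ell j})^2\xi_j^2,
$$
$$
\varrho_{\ell+1}=\frac{H_\ell}{\sqrt{q_{\ell+1}A_\ell}},\qquad 
H_\ell:=\frac{\sigma_w^2}m\sum_j\phi(z_{\ell j})\phi'(z_{\ell j})\xi_j .
$$
With $\chi_2$ as in Lemma D.2, the conditional means satisfy $\mathbb Eq_{\ell+1}=V(q_\ell)$ and
$$
\mathbb EA_\ell=(1-\varrho_\ell^2)\chi(q_\ell)+\varrho_\ell^2\chi_2(q_\ell)\ge\chi_2(q_\ell)\ge c.\tag{6}
$$
By Cauchy–Schwarz, $(\mathbb EH_\ell)^2\le\varrho_\ell^2\,(V(q_\ell)-\sigma_b^2)\,\chi_2(q_\ell)$.

By (F2), with the required probability all three averages are within $\varepsilon$ of their conditional means in every layer. Then
$$
|q_{\ell+1}-q_*|\le\kappa|q_\ell-q_*|+\varepsilon,\qquad|\varrho_{\ell+1}|\le\kappa'|\varrho_\ell|+C\varepsilon,
$$
where $\kappa<1$ is from Lemma D.2 and $\kappa'=(1-\sigma_b^2/\sup V)^{1/2}<1$. Hence $\log A_\ell\ge\log\chi-C(\kappa^\ell+\varepsilon)$. Summing over $\ell$ finishes the proof. $\square$

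### B.4. Proof of Theorem 4.4

Take $\delta=0$ in (a). In both parts, inputs in $\mathcal X_\Lambda$ generate $\delta$-trajectories. For unbounded $\phi$, this uses $\sigma_b=0$ and $|h_1|\le3\sigma_w\Lambda/\sqrt m$.

Work on the event of Proposition B.2. Every product of $n$ consecutive Jacobian factors then has norm at most $\chi^{n/2}\Omega$, where $\Omega=e^{CE_\delta}$. After increasing $C$, this includes products that contain the first layer.

**(a)** We have $\|z_\ell(x)-z_\ell(x')\|\le C\Omega\|x-x'\|$. Telescoping the Jacobian therefore gives
$$
\|J(x)-J(x')\|\le CL\,\Omega^3\chi^{L/2}\|x-x'\|.
$$
The set $\mathcal T=\{J(x)v:x\in\mathcal X_\Lambda,\ \|v\|\le1\}$ has radius at most $\rho=\chi^{L/2}\Omega$. For $t\le1$, its covering numbers satisfy
$$
N(\mathcal T,t\rho)\le\big(CL\Omega^2(2+\Lambda)/t\big)^{2d}.
$$
By (F3), $w(\mathcal T)\le\chi^{L/2}e^{CE_\delta}\sqrt{d\log(2+\Lambda)}$. Now apply (F1) to the independent matrix $\sqrt m\,W_{L+1}/\sigma_w$.

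**(b)** The preceding argument also bounds $\mathrm{Lip}(f_\theta,\mathcal X_\Lambda)$ on the event for this $\delta$. Every network on the segment from $\theta$ to $\tilde\theta$ maps zero to zero, so its activations satisfy $\|h_\ell\|\le\Omega\Lambda$. Differentiating along the segment gives $\|\tilde z_\ell-z_\ell\|\le CL\Omega^2\Lambda\delta$. Telescoping once more,
$$
\|\tilde J(x)-J(x)\|\le CL^2\Omega^4\chi^{L/2}(1+\Lambda)\,\delta .
$$
With probability at least $1-e^{-m/2}$, we have $\|W_{L+1}\|\le3\sigma_w$. The Jacobians of $f_{\tilde\theta}$ and $f_\theta$ then differ by at most
$$
\sqrt m\,\big(3\sigma_w\|\tilde J-J\|+\delta\|\tilde J\|\big)\le\chi^{L/2}e^{CE_\delta}(1+\Lambda)R.\qquad\square
$$

## C. Moment Estimates for One Block

We use the notation (2). If $\sigma_b=0$, the shifts are arbitrary. If $\sigma_b>0$, we set them to zero in Lemmas C.1–C.4 and restore them at the end. In that case $y_\ell\sim\mathcal N(0,q_\ell I)$ given the past, where
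$$
q_\ell=\sigma_b^2+\sigma_w^2|g_{\ell-1}|^2\in\mathcal I:=\big[\sigma_b^2,\ \sigma_b^2+\sigma_w^2\|\phi\|_\infty^2\big].
$$

The first two lemmas control the norm of $M$.

**Lemma C.1.** *If $\sigma_b>0$, then for all $\lambda\ge0$,*
$$
\mathbb E\prod_{\ell=1}^B\big(\chi(q_\ell)/\chi\big)^\lambda\le\exp\big(C\lambda+CB(1+\lambda^2/m)\big).
$$

*Proof.* Let $\zeta_\ell=q_{\ell+1}-V(q_\ell)$. By Lemma D.2(a), $|q_{\ell+1}-q_*|\le\kappa|q_\ell-q_*|+|\zeta_\ell|$, and hence
$$
\sum_\ell\log\frac{\chi(q_\ell)}\chi\le C\sum_\ell|q_\ell-q_*|\le C+C\sum_\ell|\zeta_\ell| .
$$
Given the past, $\zeta_\ell$ is an average of $m$ independent bounded centered variables. By (F2), the conditional mean of $e^{C\lambda|\zeta_\ell|}$ is at most $2e^{C\lambda^2/m}$. Multiplying these bounds proves the claim. $\square$

**Lemma C.2.** *There is $c_0>0$ such that $\mathbb E\,\omega(M)^p\le e^{Cm}$ for $0\le p\le c_0m/\sqrt B$.*

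*Proof.* Fix a unit vector $w_0$. Let $w_\ell=D(y_\ell)W_\ell w_{\ell-1}$ and $A_\ell=\|w_\ell\|^2/\|w_{\ell-1}\|^2$, with $0/0:=0$.

Let $\sigma_b>0$. Given the past, $A_\ell$ is an average of independent subexponential variables. Its mean is at most $\chi(q_\ell)$, by the identity in (6) and Lemma D.2(b). Using $x\le e^{x-1}$ and (F2), the conditional mean of $(A_\ell/\chi(q_\ell))^p$ is at most $e^{Cp^2/m}$. Cauchy–Schwarz and Lemma C.1 give
$$
\mathbb E\big(\chi^{-B/2}\|Mw_0\|\big)^p\le\Big(\mathbb E\prod_\ell\frac{A_\ell^p}{\chi(q_\ell)^p}\Big)^{1/2}\Big(\mathbb E\prod_\ell\frac{\chi(q_\ell)^p}{\chi^p}\Big)^{1/2}\le e^{Cm}.
$$
If $\sigma_b=0$, then $A_\ell/\chi$ is at most an average of $m$ squared standard Gaussians, given the past. The same bound follows directly from (F2).

Finally, $\|M\|$ is at most twice the maximum of $\|Mw_0\|$ over a $\frac12$-net of the sphere. Such a net has at most $6^m$ points. $\square$

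We turn to volumes. Let $e_k$ be the $k$-th elementary symmetric polynomial, and define
$$
X_k(y):=\frac{k!}{m^k}\,e_k(x_1,\dots,x_m),\qquad x_j:=\sigma_w^2\phi'(y_j)^2 .
$$
Let $W$ be a square weight matrix. For fixed $y$ and $U\in\mathbb R^{m\times k}$, the Cauchy–Binet formula gives
$$
\mathbb E\det\big(U^\top W^\top D(y)^2WU\big)=X_k(y)\det(U^\top U),\tag{7}
$$
because each $k\times k$ minor of $WU$ has second moment $k!\,(\sigma_w^2/m)^k\det(U^\top U)$.

The next lemma is the central estimate. It shows that any gain in volume is offset by a gain in variance. Write $\bar q:=\min\{q,q_*\}$.

**Lemma C.3.** *Let $\sigma_b>0$ and $\chi\le1$. Let $q\in\mathcal I$, $y\sim\mathcal N(0,qI_m)$ and $q_+=\sigma_b^2+\sigma_w^2|\phi(y)|^2$. For $1\le k\le m$,*
$$
\mathbb E\Big[X_k(y)^{1/2}\,(\bar q/\bar q_+)^{k/2}\Big]\le Cm^2e^{-ck^2/m}.
$$

*Proof.* Put $t=k/m$. For $\rho\in[\sigma_b^2,q_*]$, set $a=t\bar q/\rho$. The inequalities $e_k\le a^{-k}\prod_j(1+ax_j)$ and $k!\le e\sqrt k\,(k/e)^k$ give
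$$
X_k(y)^{1/2}(\bar q/\rho)^{k/2}\le Cm^{1/4}e^{-k/2}\prod_j(1+ax_j)^{1/2}.\tag{8}
$$
We split according to the value of $q_+$, and use $\log(1+s)\le s-s^2/6$ for $s\in[0,1]$.

**The event $q_+>q_*$.** Take $\rho=q_*$. By Lemma D.2,
$$
\mathbb E(1+ax_j)^{1/2}\le\big(1+a\chi(\bar q)\big)^{1/2}\le(1+t)^{1/2}.
$$
By (8), this event contributes at most $Cm^{1/4}e^{-mt^2/12}$.

**The event $q_+\le q_*$.** Divide $[\sigma_b^2,q_*]$ into $m$ equal intervals. Consider the event that $q_+$ lies in the interval with right endpoint $\rho$. On this event $(\rho/q_+)^{k/2}\le C$. Since $q_+\le\rho$, we also have
$$
1\le\exp\Big(\frac{k(\rho-q_+)}{2\rho}\Big)=e^{k/2-m\gamma}\prod_j\exp\Big(-\frac{a\sigma_w^2\phi(y_j)^2}{2\bar q}\Big),\qquad\gamma:=\frac{a\sigma_b^2}{2\bar q}=\frac{t\sigma_b^2}{2\rho}.
$$
Multiplying (8) by this inequality bounds the contribution of the event by
$$
Cm^{1/4}e^{-m\gamma}\big(\mathbb E\,\Psi(\sqrt qZ)\big)^m,\qquad
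\Psi(z):=\sqrt{1+a\sigma_w^2\phi'(z)^2}\;e^{-a\sigma_w^2\phi(z)^2/(2\bar q)} .
$$
Because $\phi$ is sigmoidal, $\Psi$ is nonincreasing as $z$ moves away from zero in either direction. Together with Lemma D.2(c), this gives
$$
\mathbb E\,\Psi(\sqrt qZ)\le\mathbb E\,\Psi(\sqrt{\bar q}Z)\le1+\gamma .
$$
Since $ct\le\gamma\le\frac12$, the contribution is at most $Cm^{1/4}e^{-cmt^2}$. Summing over all $m+1$ events proves the lemma. $\square$

The factor $e^{-ck^2/m}$ allows us to take a moment strictly above one, even when $\chi=1$.

**Lemma C.4.** *If $\chi\le1$, there is a constant $\alpha\in(1,2]$ such that $\mathbb E[\mathbf 1_{\mathcal W_B}\nu(M)^\alpha]\le e^{Cm}$.*

*Proof.* We use the expansion $\nu(M)^2=\sum_S\det(M_S^\top M_S)$, where $M_S$ consists of the columns indexed by $S\subset\{1,\dots,m\}$.

Suppose that $\sigma_b=0$. The diagonal factors do not increase volumes. Each weight matrix multiplies the expected squared $k$-volume by at most $\sigma_w^{2k}\le1$. Thus $\mathbb E\nu(M)^2\le2^m$. For the rest of the proof, let $\sigma_b>0$.

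**Step 1: Decoupling.** Let $\Pi_\ell$ be the orthogonal projection onto the span of $g_{\ell-1}$. With independent copies $W'_\ell$ of the weight matrices, put
$$
\widehat W_\ell=W_\ell(I-\Pi_\ell)+W'_\ell\Pi_\ell .
$$
Given the past, $\widehat W_\ell$ has the law of $W_\ell$ and is independent of $y_\ell$. The conditional law of $y_\ell$ depends only on $g_{\ell-1}$. Hence the matrices $\widehat W_\ell$ are independent of each other and of the whole trajectory.

Let $\widehat M=D(y_B)\widehat W_B\cdots D(y_1)\widehat W_1$. By telescoping, $M-\widehat M$ has rank at most $B$. The $(j+B)$-th singular value of $M$ is therefore at most the $j$-th singular value of $\widehat M$. On $\mathcal W_B$, using $B^2\le m$, we get
$$
\nu(M)^2\le(1+\|M\|^2)^B\,\nu(\widehat M)^2\le e^{Cm}\,\nu(\widehat M)^2 .
$$
By (7),
$$
\mathbb E\big[\nu(\widehat M)^2\,\big|\,y_1,\dots,y_B\big]=\sum_{k=0}^m\binom mkP_k,\qquad P_k:=\prod_{\ell=1}^BX_k(y_\ell).
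$$
For $\alpha\le2$, the function $s\mapsto s^{\alpha/2}$ is concave and subadditive. Since $P_0=1$, it remains to prove $\mathbb EP_k^{\alpha/2}\le e^{Cm}$ for $k\ge1$.

**Step 2: Two moments of $P_k$.** Apply Lemma C.3 in each layer. The variance ratios telescope, and $\sigma_b^2\le\bar q_\ell\le q_*$. Hence
$$
\mathbb EP_k^{1/2}\le(q_*/\sigma_b^2)^{k/2}(Cm^2)^Be^{-c_1Bk^2/m}\le e^{Cm-c_1Bk^2/m}.
$$
Next, the conditional mean of $X_k(y_\ell)$ is $\frac{k!}{m^k}\binom mk\chi(q_\ell)^k\le\chi(q_\ell)^k$. It follows that $P_k/\prod_\ell\chi(q_\ell)^k$ has expectation at most one. Hölder's inequality and Lemma C.1 yield
$$
\mathbb EP_k^{3/4}\le\Big(\mathbb E\prod_\ell\chi(q_\ell)^{3k}\Big)^{1/4}\le e^{Cm+C_1Bk^2/m}.
$$

**Step 3: Interpolation.** Set $\vartheta=c_1/(c_1+C_1)$ and $\alpha=1+\vartheta/2$. By Hölder's inequality,
$$
\mathbb EP_k^{\alpha/2}\le\big(\mathbb EP_k^{1/2}\big)^{1-\vartheta}\big(\mathbb EP_k^{3/4}\big)^{\vartheta}\le e^{Cm}.\qquad\square
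$$

**Proof of Lemma B.1.** If $\sigma_b>0$, adding the shifts amounts to changing the means of the biases. The density $Y$ of the shifted law with respect to the original one satisfies, for fixed $n\ge1$,
$$
\mathbb EY^n=\exp\Big(\frac{n^2-n}{2\sigma_b^2}\sum_\ell\|s_\ell\|^2\Big)\le e^{Cn^2m}.
$$
If $\sigma_b=0$, the preceding lemmas already allow shifts, and we put $Y=1$.

Part (a) follows from Lemma C.2 by Cauchy–Schwarz. For (b), choose $n$ with $1/\alpha+2/n=1$, and take $c=c_0/n$. Hölder's inequality gives
$$
\mathbb E\big[Y\mathbf 1_{\mathcal W_B}\nu\,\omega^p\big]\le(\mathbb EY^n)^{1/n}\big(\mathbb E\mathbf 1_{\mathcal W_B}\nu^\alpha\big)^{1/\alpha}(\mathbb E\omega^{np})^{1/n}\le e^{Cm}.\qquad\square
$$

## D. Technical Lemmas

**Lemma D.1.** *Let $\psi$ be continuously differentiable, Lipschitz and nondecreasing, with $\psi(0)=0$. Then (1) holds, and*
$$
\mathbb E\big[\psi'(Z)^2-\psi(Z)^2\big]=\mathbb E\big(\psi'(Z)-\psi(Z)/Z\big)^2.\tag{9}
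$$

*Proof.* Let $r(z)=\psi(z)/z\ge0$. Since $(\psi^2/z)'=2r\psi'-r^2$, Gaussian integration by parts gives $\mathbb E[2r\psi'-r^2]=\mathbb E\psi^2$. This proves (9), which is a standard Hardy-type identity.

Let $\rho(z)=z\sqrt{1+r(z)^2}$ be the signed distance of $(z,\psi(z))$ from the origin. Then $\rho'=(1+r\psi')/\sqrt{1+r^2}>0$, and $\rho$ is a bijection of $\mathbb R$. Consequently,
$$
\mathbb E\big[\rho'(Z)e^{-\psi(Z)^2/2}\big]=\frac1{\sqrt{2\pi}}\int\rho'(z)e^{-\rho(z)^2/2}\,dz=1 .
$$
A direct computation gives $1+\psi'^2-\rho'^2=(\psi'-r)^2/(1+r^2)$. Since $(1+r^2)\rho'\ge1$,
$$
\sqrt{1+\psi'^2}-\rho'=\frac{(\psi'-r)^2}{(1+r^2)\big(\sqrt{1+\psi'^2}+\rho'\big)}\le\frac{(\psi'-r)^2}2 .
$$
Multiply by $e^{-\psi^2/2}\le1$, take expectations and use (9). $\square$

**Lemma D.2.** *Let $\phi$ be sigmoidal and $\sigma_b>0$.*

*(a) The map $V$ is nondecreasing and has a unique fixed point $q_*$. With $\kappa=1-\sigma_b^2/q_*$, it satisfies $|V(q)-q_*|\le\kappa|q-q_*|$. The function $\chi(\cdot)$ is nonincreasing, and its logarithm is Lipschitz on $\mathcal I$.*

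*(b) The function $\chi_2(q):=\sigma_w^2\mathbb E[\phi'(\sqrt qZ)^2Z^2]$ satisfies $c\le\chi_2(q)\le\chi(q)$ on $\mathcal I$.*

*(c) If $\chi\le1$ and $0<q\le q_*$, then $q\chi(q)\le q_*$. Moreover, for all $a>0$,*
$$
\mathbb E\Big[\sqrt{1+a\sigma_w^2\phi'(\sqrt qZ)^2}\;e^{-a\sigma_w^2\phi(\sqrt qZ)^2/(2q)}\Big]\le1+\frac{a\sigma_b^2}{2q}.
$$

*Proof.* (a) As $z$ moves away from zero, $\phi(z)^2$ is nondecreasing, while $\phi'(z)$ and $\phi(z)/z$ are nonnegative and nonincreasing. Hence $V$ is nondecreasing, and both $\chi(q)$ and $(V(q)-\sigma_b^2)/q$ are nonincreasing.

It follows that $V(q)/q$ decreases strictly from $\infty$ to $0$, which gives the unique fixed point. It also follows that $V(q)$ lies between $q_*$ and $\sigma_b^2+\kappa q$. Since $q_*=\sigma_b^2+\kappa q_*$, this proves the contraction estimate. Finally, $\chi(q)$ is positive and Lipschitz in $\sqrt q$, and $\mathcal I$ is a compact subset of $(0,\infty)$.

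(b) Given the sign of $Z$, the factors $\phi'(\sqrt qZ)^2$ and $Z^2$ are oppositely monotone in $|Z|$. Chebyshev's association inequality gives the upper bound. The lower bound follows from continuity and $\phi'(0)=1$.

(c) Put $\Delta(q):=q\chi(q)-V(q)+\sigma_b^2$. By (9),
$$
\Delta(q)=\sigma_w^2\sqrt{\frac q{2\pi}}\int\Big(\phi'(z)-\frac{\phi(z)}z\Big)^2e^{-z^2/(2q)}\,dz,
$$
which is nondecreasing in $q$. For $q\le q_*$, we therefore have
$$
\Delta(q)\le\Delta(q_*)=\sigma_b^2-(1-\chi)q_*\le\sigma_b^2 .
$$
Thus $q\chi(q)\le V(q)\le q_*$. For the last claim, apply (1) to $\psi(z)=\sigma_w\sqrt{a/q}\;\phi(\sqrt q\,z)$. This function satisfies $\mathbb E[\psi'^2-\psi^2]=a\Delta(q)/q\le a\sigma_b^2/q$. $\square$
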